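# Accurate Singular Values of Generalized Triangular Pascal Matrices without Total Positivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The singular values of the generalized triangular Pascal matrices $P_{n,\lambda}[x]$ are known to be computable with high relative accuracy when these matrices are totally positive up to signs. We remove this restriction on $x$ and $\lambda$, in floating point arithmetic with a fused multiply-add. The tool is a factorization into a matrix of Cauchy type and a matrix with an explicitly bounded condition number. With $\mathcal O(n^3)$ operations, the error constant is at most exponential in $n$ and independent of $x$ and $\lambda$. With $\mathcal O(n^4)$ operations, it is also polynomial in $n$ for every fixed pair $(x,\lambda)$, and uniformly so when $x/\lambda$ is bounded.

## 1. Introduction

Standard algorithms can lose every digit of the small singular values of an ill-conditioned matrix. For some structured classes this can be avoided by working with the parameters that define the matrix. We say that a quantity is computed with *high relative accuracy* (HRA) on such a class if its relative error is at most $Ku$, where $u$ is the unit roundoff and $K$ depends only on the order of the matrix. A leading example is the class of nonsingular *totally positive* (TP) matrices, those with no negative minor. Koev [12] showed that an accurate bidiagonal decomposition of such a matrix yields its singular values with HRA.

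The generalized triangular Pascal matrices of Bayat and Teimoori [2] have the entries
$$
(P_{n,\lambda}[x])_{ij}=\binom ij\,x(x+\lambda)\cdots\bigl(x+(i-j-1)\lambda\bigr),\qquad 0\le j\le i\le n .
$$
Their eigenvalues and inverses are explicit, but their singular values are not. Delgado, Orera and Peña [5] found their bidiagonal decomposition and determined when they are TP. After a change of signs if necessary, this gives the singular values with HRA provided that
$$
|x|\ge (n-1)|\lambda|\qquad\text{or}\qquad x\in\mathbb Z\lambda . \tag{1}
$$
For a fixed noninteger ratio $x/\lambda$, condition (1) holds for only finitely many $n$. The matrices $P_{n,1}[3/2]$ are tested in Section 4.2 of [5], where it is pointed out that no accuracy guarantee is available for them. Recent results on Riordan arrays [1] and on bidiagonal products of arbitrary rank [11] also rest on nonnegative bidiagonal factors. We know of no earlier HRA result for these singular values when (1) fails.

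In this paper we show that (1) is unnecessary. In the arithmetic model of Section 2, the singular values of $P_{n,\lambda}[x]$ can be computed with HRA for all $x$ and $\lambda$, and this remains true after any nonsingular scaling of the rows or of the columns. One algorithm uses $\mathcal O(n^3)$ operations and has $K\le c^n$ for an absolute constant $c$. A second one uses $\mathcal O(n^4)$ operations and, when (1) fails, has
$$
K\le \pi(n)\,\min\left\{\binom{n+|x/\lambda|}{n},\ \exp\frac{1+2\sqrt{|x|}}{|\lambda|}\right\}^{3},
$$
where $\pi$ is a fixed polynomial. Thus $K$ grows polynomially for each fixed pair $(x,\lambda)$ with noninteger ratio, although the condition number grows faster than any exponential. The bound does not deteriorate when $x/\lambda$ approaches an integer or when $|\lambda|\to\infty$.

Our method replaces the bidiagonal decomposition by a factorization $CW$, where $C$ is of Cauchy type and the conditioning of $W$ is under control. This strategy is due to Demmel [6] for Vandermonde matrices. Demmel and Koev [8] extended it to polynomial Vandermonde matrices by Lagrange interpolation. For $|\lambda|>1$ our factorization is, up to diagonal scalings, a special case of the Duduchava–Roch formula (see [3]). For the other values of $\lambda$ we split the interpolation nodes at an index close to $1/|\lambda|$, which makes the bound for $W$ uniform in $\lambda$.

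The first algorithm then follows [6, 7]. The second avoids the exponential worst-case constants of complete pivoting by combining three known ideas: pivoting by locally maximal volume [4, 14, 15], permuted graph bases [13], and the computation of generalized singular values from a QR factorization [16].

Section 2 contains the definitions and the results that we quote. In Section 3 we obtain the factorization and prove the error bounds. Section 4 gives two examples, and Section 5 states the conclusions and the questions left open.

## 2. Auxiliary results and basic definitions

Let $n\ge1$ and $N=n+1$. Rows and columns of $N\times N$ matrices are indexed from $0$ to $n$, and singular values are ordered as $\sigma_1\ge\dots\ge\sigma_N$. We write $\|M\|$ for the spectral norm, $\kappa(M)=\|M\|\,\|M^{-1}\|$, and $|M|$ for the matrix of absolute values. The largest entry of $|M|$ is $\|M\|_{\max}$, which is $0$ for an empty matrix.

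We use the standard model of floating point arithmetic, without overflow or underflow. Comparisons are exact. The four arithmetic operations, the square root and the *fused multiply-add* $(a,b,c)\mapsto ab+c$ of the IEEE 754 standard have relative error at most $u$. The parameters of the matrices and the integers $0,\dots,N$ are floating point numbers. The fused operation is needed only for expressions such as $x+k\lambda$ and $k|\lambda|-1$ with $k$ an integer. In particular, the signs of these expressions are obtained exactly. As is customary, a standard iterative singular value computation is counted as $\mathcal O(n^3)$ operations.

The symbol $\pi(n)$ denotes a polynomial that is independent of the data and of $u$, and that may change from one occurrence to the next. A number is *known accurately* if it is available with relative error at most $\pi(n)u$. Products and quotients of $\mathcal O(n)$ such numbers are again known accurately. Every relative error bound is asserted under the assumption that the bound is at most $1$. By enlarging its constant, we may therefore assume that the intermediate relative errors are at most $1/100$.

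Put $x^{k|\lambda}=x(x+\lambda)\cdots(x+(k-1)\lambda)$ and $x^{0|\lambda}=1$.

**Definition 1** (see [2]). The matrix $P_{n,\lambda}[x]$ is lower triangular, with entries $\binom ij x^{(i-j)|\lambda}$ for $j\le i$. For a real $y$ and a sequence $\mathbf a=(a_j)$,
$$
P_{n,\lambda}[x,y,\mathbf a]=P_{n,\lambda}[x]\,\operatorname{diag}\bigl(a_0,\,a_1y^{1|\lambda},\dots,\,a_ny^{n|\lambda}\bigr).
$$

Let $b_k(\nu)=\nu^{k|1}/k!$ for $k\ge0$ and $b_k(\nu)=0$ for $k<0$, so that $\sum_k b_k(\nu)t^k=(1-t)^{-\nu}$. If $\lambda\ne0$, then
$$
(P_{n,\lambda}[x])_{ij}=\frac{d_i}{d_j}\,b_{i-j}(\nu),\qquad \nu=\frac x\lambda,\quad d_i=i!\,\lambda^i. \tag{2}
$$
Since $(1-t)^{-\nu}(1-t)^{\nu}=1$, we recover the known formula
$$
P_{n,\lambda}[x]^{-1}=P_{n,\lambda}[-x]. \tag{3}
$$

The next two results settle the TP case.

**Theorem 2** (Section 3.1 of [5]). *The matrix $P_{n,\lambda}[x]$ has an explicit bidiagonal decomposition whose diagonal pivots are $1$ and whose nonzero multipliers are of the form $m_{ij}=x+(i-2j-1)\lambda$, $i>j$. The matrix is TP if and only if $x\ge(n-1)|\lambda|$ or $x=k|\lambda|$ for some $k\in\{0,\dots,n-1\}$.*

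**Theorem 3** (see [12]). *If the bidiagonal decomposition of a nonsingular TP matrix of order $N$ is known accurately, then its singular values can be computed in $\mathcal O(n^3)$ operations with relative error at most $\pi(n)u$.*

With $J=\operatorname{diag}((-1)^i)$ we have $JP_{n,\lambda}[x]J=P_{n,-\lambda}[-x]$. Hence (1) holds exactly when $P_{n,\lambda}[x]$ or $JP_{n,\lambda}[x]J$ is TP. Other sign changes of rows and columns give no further cases, because the diagonal entries are $1$ and all the subdiagonal entries have the sign of $x$.

We also need the following result on rank-revealing decompositions.

**Theorem 4** (cf. Theorems 2.1 and 3.1 of [7]). *Let $A=X\Lambda Y^T$ be nonsingular of order $N$, with square factors and $\Lambda$ diagonal, and let $\varepsilon\ge u$. Suppose that $X$ and $Y$ are known with normwise relative error at most $\varepsilon$, and the entries of $\Lambda$ with relative error at most $\varepsilon$. Then the singular values of $A$ can be computed in $\mathcal O(n^3)$ operations with relative error at most*
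$$
\pi(n)\,2^n\max\{\kappa(X),\kappa(Y)\}\,\varepsilon .
$$

The factor $2^n$ comes from the worst-case conditioning of the row-scaled triangular factor in a QR factorization with column pivoting.

Two classical stability results will be used as well (see Section 19.3 of [10] and Section 8.6 of [9]).

- **(QR)** Applied to a $2N\times N$ matrix $M$, the Householder method returns a $2N\times N$ matrix $\widehat Q$ with $\|\widehat Q-\widetilde Q\|\le\pi(n)u$. Here $\widetilde Q$ has orthonormal columns and $M+\delta M=\widetilde Q\widetilde R$, with $\widetilde R$ triangular and $\|\delta M\|\le\pi(n)u\|M\|$.
- **(SV)** The singular values of an $N\times N$ matrix $M$ can be computed with absolute error at most $\pi(n)u\|M\|$.

Finally, we define the matrices that will replace the bidiagonal factors.

**Definition 5.** Let $\xi_0,\dots,\xi_n$ and $z_0,\dots,z_n$ be two lists, each formed by distinct real numbers. The two lists may have common elements. Let $\ell_0,\dots,\ell_n$ be the Lagrange polynomials of degree $n$ for the nodes $z_l$, and let $r_i,c_l$ be nonzero numbers. We call
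$$
C=\bigl(r_i\,\ell_l(\xi_i)\,c_l\bigr)_{0\le i,l\le n}
$$
an *interpolation matrix*. It is *given accurately* if the $r_i$, the $c_l$ and all differences between two of the $2N$ nodes are known accurately.

An interpolation matrix is nonsingular, by uniqueness of polynomial interpolation. Its rows with $\xi_i\notin\{z_0,\dots,z_n\}$ form a diagonally scaled Cauchy matrix.

## 3. Factorization and singular values of generalized Pascal matrices

### 3.1. Generalized triangular Pascal matrices

In this subsection $\lambda\neq0$ and $\nu=x/\lambda$ is not an integer. Define
$$
\mu=\frac1{|\lambda|},\qquad s=\min\{n,\lfloor\mu\rfloor\},\qquad
z_l=\begin{cases}l,&0\le l<s,\\ l-\nu,&s\le l\le n,\end{cases}
$$
and the polynomials of degree $n$
$$
q_j(t)=\prod_{m=0}^{j-1}(t-m)\prod_{m=j+1}^{n}(t+\nu-m),\qquad 0\le j\le n. \tag{4}
$$
Since $\nu\notin\mathbb Z$, the nodes $z_l$ are distinct, and $q_l(l)$ and $q_l(l-\nu)$ are nonzero. Let $C$ be the interpolation matrix with these nodes $z_l$ and with
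$$
\xi_i=i,\qquad r_i=\frac{d_i}{q_i(i)},\qquad c_l=\frac{q_l(z_l)}{d_l}. \tag{5}
$$
Let $B$ be the matrix whose only nonzero entries are
$$
B_{m,m-1}=m\lambda\quad(1\le m<s),\qquad B_{m-1,m}=\frac1{m\lambda}\quad(s<m\le n).
$$
It is the direct sum of a strictly lower triangular block on the indices $0,\dots,s-1$ and a strictly upper triangular block on the indices $s,\dots,n$. Hence $B^N=0$, and the following two matrices are inverses of each other:
$$
W=\sum_{k=0}^n b_k(\nu)B^k,\qquad W^{-1}=\sum_{k=0}^n b_k(-\nu)B^k. \tag{6}
$$

The following result gives the factorization and bounds its second factor.

**Theorem 6.** *Let $\lambda\ne0$ and $\nu=x/\lambda\notin\mathbb Z$, and let $C$ and $W$ be given by (5) and (6). Then:*

*i) $P_{n,\lambda}[x]=CW$.*

*ii) The spectral norms of $|W|$ and $|W^{-1}|$ are at most*
$$
\omega_n(x,\lambda):=\min\left\{\binom{n+|\nu|}{n},\ \exp\frac{1+2\sqrt{|x|}}{|\lambda|}\right\}. \tag{7}
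$$

**Proof.** We first show that, for $0\le i,j,l\le n$,
$$
\frac{q_j(i)}{q_i(i)}=b_{i-j}(\nu),\qquad \frac{q_j(l-\nu)}{q_l(l-\nu)}=b_{j-l}(\nu). \tag{8}
$$
By (4), $q_j(i)=0$ for $i<j$ and $q_j(l-\nu)=0$ for $l>j$. In the remaining cases, cancelling common factors gives
$$
\frac{q_j(i)}{q_i(i)}=\frac{\prod_{m=j+1}^{i}(i+\nu-m)}{\prod_{m=j}^{i-1}(i-m)}=\frac{\nu^{(i-j)|1}}{(i-j)!},
\qquad
\frac{q_j(l-\nu)}{q_l(l-\nu)}=\frac{\prod_{m=l}^{j-1}(l-\nu-m)}{\prod_{m=l+1}^{j}(l-m)}=\frac{\nu^{(j-l)|1}}{(j-l)!}.
$$
This proves (8).

Multiplying consecutive entries of $B$, we obtain
$$
W_{lj}=\begin{cases}b_{l-j}(\nu)\,d_l/d_j,& j\le l<s,\\ b_{j-l}(\nu)\,d_l/d_j,& s\le l\le j,\\ 0,&\text{otherwise.}\end{cases} \tag{9}
$$
By (8), this says that $W_{lj}=q_j(z_l)/(c_l\,d_j)$ for all $l$ and $j$. The Lagrange formula for $q_j$ now yields
$$
(CW)_{ij}=\frac{r_i}{d_j}\sum_{l=0}^n\ell_l(i)\,q_j(z_l)=\frac{d_i}{d_j}\,\frac{q_j(i)}{q_i(i)}=\frac{d_i}{d_j}\,b_{i-j}(\nu).
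$$
Together with (2), this proves i).

For ii), we claim that
$$
\bigl\|\,|B|^k\bigr\|\le\min\{1,\ \mu^k/k!\}. \tag{10}
$$
The matrix $|B|^k$ has at most one nonzero entry in each row and column, so its norm is its largest entry. Each nonzero entry is a product of $k$ consecutive weights from one block. The weights are $m/\mu$ with $m<s\le\mu$ in the first block, and $\mu/m$ with $m>\mu$ in the second. All of them are at most $1$.

In the second block, a product of $k$ consecutive weights is clearly at most $\mu^k/k!$. In the first block, such a product exists only for $k<s$, and it is at most $\prod_{m=1}^k\bigl((s-m)/\mu\bigr)$. Since $m(s-m)\le\mu^2$, we have $(s-m)/\mu\le\mu/m$. This proves (10).

Since $|b_k(\pm\nu)|\le b_k(|\nu|)$, formulas (6) and (10) give
$$
\bigl\|\,|W^{\pm1}|\,\bigr\|\le\sum_{k=0}^n b_k(|\nu|)\min\{1,\ \mu^k/k!\}.
$$
The first bound in (7) follows from $\sum_{k=0}^n b_k(|\nu|)=b_n(|\nu|+1)=\binom{n+|\nu|}{n}$. For any $\rho>0$ we have $\mu^k/k!\le e^{\mu(1+\rho)}(1+\rho)^{-k}$, so the sum is also at most
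$$
e^{\mu(1+\rho)}\sum_{k\ge0}b_k(|\nu|)(1+\rho)^{-k}
=e^{\mu(1+\rho)}\Bigl(1+\frac1\rho\Bigr)^{|\nu|}\le e^{\mu+\mu\rho+|\nu|/\rho}.
$$
As $|\nu|=\mu|x|$, the choice $\rho=\sqrt{|x|}$ gives the second bound. ∎

**Remark 7.** The numbers $\nu+k=(x+k\lambda)/\lambda$, $|k|\le n$, are obtained with two roundings. Up to sign, every difference of two nodes is one of these numbers or an integer. The numbers $d_i$, $q_i(i)$, $q_l(z_l)$ and $b_k(\pm\nu)$ are products and quotients of $\mathcal O(n)$ such factors and copies of $\lambda$. Formula (9) also holds for $W^{-1}$, with $-\nu$ in place of $\nu$. Therefore, after $\mathcal O(n^2)$ operations, $C$ is given accurately and all entries of $W$ and $W^{-1}$ are known accurately.

### 3.2. Interpolation matrices

Let $C$ now be any interpolation matrix. We write $C[\alpha|\beta]$ for its submatrix with rows $\alpha$ and columns $\beta$, and $\alpha',\beta'$ for the complementary index sets. A *pair of order $k$* consists of sets $\alpha,\beta$ with $k$ elements each, such that $C[\alpha|\beta]$ is nonsingular. The empty pair is allowed, with determinant $1$. The *tableau* of a pair consists of the matrices
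$$
E=C[\alpha|\beta]^{-1},\quad F=C[\alpha'|\beta]\,E,\quad G=E\,C[\alpha|\beta'],\quad S=C[\alpha'|\beta']-F\,C[\alpha|\beta'].
$$
The equation $h=Cv$ is equivalent to
$$
v_\beta=Eh_\alpha-Gv_{\beta'},\qquad h_{\alpha'}=Fh_\alpha+Sv_{\beta'}, \tag{11}
$$
where $h_\alpha$ and $v_{\beta'}$ are free. Moreover, up to permutations of rows and columns,
$$
C=\begin{pmatrix}I\\F\end{pmatrix}C[\alpha|\beta]\begin{pmatrix}I&G\end{pmatrix}+\begin{pmatrix}0&0\\0&S\end{pmatrix}. \tag{12}
$$

The next lemma shows that every tableau can be formed directly from the data, without cancellation.

**Lemma 8.** *If the interpolation matrix $C$ is given accurately, then all entries of the tableau of any pair can be obtained accurately in $\mathcal O(n^2)$ operations.*

**Proof.** Associate with $v\in\mathbb R^N$ the polynomial $f$ of degree at most $n$ such that $f(z_l)=c_lv_l$ for all $l$. Then $h=Cv$ has the entries $h_i=r_if(\xi_i)$.

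Let $\mathcal N$ be the list of the $N$ nodes $\xi_i$, $i\in\alpha$, and $z_l$, $l\in\beta'$. These nodes are distinct. Otherwise some $f\neq0$ would vanish on $\mathcal N$, giving a vector $v\ne0$ with $v_{\beta'}=0$ and $C[\alpha|\beta]v_\beta=0$.

Lagrange interpolation on $\mathcal N$ therefore expresses $v_\beta$ and $h_{\alpha'}$ in terms of $h_\alpha$ and $v_{\beta'}$. By comparison with (11), each entry of the tableau is, up to sign, the product of two of the numbers $r_i^{\pm1},c_l^{\pm1}$ and a value
$$
\prod_{\zeta'\in\mathcal N\setminus\{\zeta\}}\frac{\eta-\zeta'}{\zeta-\zeta'},
$$
where $\zeta\in\mathcal N$ and $\eta$ is one of the $2N$ nodes.

If $\eta\in\mathcal N$, this value is $0$ or $1$. Coincidences of nodes are detected exactly, because their differences are known accurately. If $\eta\notin\mathcal N$, the value is $g(\eta)/((\eta-\zeta)g'(\zeta))$, where $g(t)=\prod_{\zeta'\in\mathcal N}(t-\zeta')$. There are $\mathcal O(n)$ numbers $g(\eta)$ and $g'(\zeta)$, and each is a product of at most $N$ differences of nodes. This gives both the accuracy and the cost. ∎

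We call a pair *dominant* if
$$
\|F\|_{\max}\le3,\qquad\|G\|_{\max}\le3,\qquad\|E\|_{\max}\|S\|_{\max}\le13 .
$$
The following lemma adapts the exchange argument for rank-revealing LU factorizations [14, 15] (see also [4]). We include a proof because we need all orders at once, and in floating point arithmetic.

**Lemma 9.** *If the interpolation matrix $C$ is given accurately, then dominant pairs of all orders $k=1,\dots,N$ can be found in a total of $\mathcal O(N^3\log N)$ operations. A dominant pair of order $k\geq 1$ satisfies*
$$
\frac1N\le\sigma_k(C)\,\|E\|_{\max}\le29N^2. \tag{13}
$$

**Proof.** Start with the empty pair. After each change of the pair, compute its tableau afresh by Lemma 8, with relative errors at most $1/100$. Then apply the first of the following rules that is applicable.

1. If a computed entry $F_{ti}$ has modulus greater than $5/2$, replace $i\in\alpha$ by $t\in\alpha'$.
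2. If a computed entry $G_{jl}$ has modulus greater than $5/2$, replace $j\in\beta$ by $l\in\beta'$.
3. Let $E_{ji}$ and $S_{tl}$ be the computed entries of largest modulus in $E$ and $S$. If their computed product has modulus greater than $12$, replace $i$ by $t$ and $j$ by $l$.
4. Record the pair, and stop if its order is $N$. Otherwise add $t$ to $\alpha$ and $l$ to $\beta$, where $S_{tl}$ is the computed entry of largest modulus in $S$.

The recorded pairs are dominant, since $2.5/0.99<3$ and $12/0.99^3<13$.

By Cramer's rule, rules 1 and 2 multiply $|\det C[\alpha|\beta]|$ by $|F_{ti}|\ge2$ and $|G_{jl}|\ge2$, respectively. For rule 3, border $C[\alpha|\beta]$ with row $t$ and column $l$. The resulting matrix has determinant $\pm S_{tl}\det C[\alpha|\beta]$, and the $(j,i)$ entry of its inverse is $E_{ji}+G_{jl}F_{ti}/S_{tl}$. Hence rule 3 multiplies $|\det C[\alpha|\beta]|$ by
$$
|E_{ji}S_{tl}+G_{jl}F_{ti}|\ge11-9=2 .
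$$

Suppose that rule 4 enlarges a pair of order $k-1$. The first term in (12) has rank $k-1$, so
$$
0<\sigma_k(C)\le\|S\|\le N\|S\|_{\max}\le2N|S_{tl}|,
$$
and the modulus of the determinant is multiplied by $|S_{tl}|$.

For the current pair, of order $k$, put
$$
\Phi=\frac{\sigma_1(C)\cdots\sigma_k(C)}{|\det C[\alpha|\beta]|}.
$$
Initially $\Phi=1$, and $\Phi\ge1$ always holds by interlacing of singular values. Each of the $N$ enlargements multiplies $\Phi$ by at most $2N$, while each exchange divides it by at least $2$. So there are at most $N\log_2(2N)$ exchanges in all, and the cost follows from Lemma 8.

Finally, let the pair be dominant of order $k$. Then
$$
\sigma_k(C)\ge\sigma_k(C[\alpha|\beta])=\frac1{\|E\|}\ge\frac1{N\|E\|_{\max}} .
$$
In the other direction, (12) gives
$$
\sigma_k(C)\le\frac{(1+\|F\|)(1+\|G\|)}{\|E\|}+\|S\|\le\frac{(1+3N)^2+13N}{\|E\|_{\max}}\le\frac{29N^2}{\|E\|_{\max}} .
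$$
This proves (13). ∎

A dominant pair determines $\sigma_k(C)$ only up to a polynomial factor. The next result turns this estimate into an accurate value of $\sigma_k(CW)$.

**Theorem 10.** *Let $C$ be an interpolation matrix that is given accurately. Let $W$ be a nonsingular matrix such that the entries of $W$ and $W^{-1}$ are known accurately and $\|\,|W^{\pm1}|\,\|\le\omega$. Then all singular values of $A=CW$ can be computed*

*i) in $\mathcal O(n^4)$ operations with relative error at most $\pi(n)\,\omega^3u$;*

*ii) in $\mathcal O(n^3)$ operations with relative error at most $c^n\omega^4u$, where the constant $c$ is independent of $n$, $u$ and the data.*

**Proof.** Observe that $\omega\ge1$. To prove i), fix $k$ and take the dominant pair of order $k$ from Lemma 9. Let $\tau$ be the computed reciprocal of $\|E\|_{\max}$, so that $1/2\le\tau\|E\|_{\max}\le2$. From now on $\tau$ is regarded as an exact number. Since $\omega^{-1}\le\sigma_k(A)/\sigma_k(C)\le\omega$, (13) gives
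$$
\frac1{2N\omega}\le\rho\le58N^2\omega,\qquad\text{where }\rho:=\frac{\sigma_k(A)}\tau . \tag{14}
$$

*A well-conditioned basis of the graph of $A/\tau$.* Define
$$
Z_1=\begin{pmatrix}\tau E&-G\\0&I\end{pmatrix},\qquad Z_2=\begin{pmatrix}I&0\\F&S/\tau\end{pmatrix}.
$$
The two block rows of $Z_1$ are placed at the indices $\beta,\beta'$, and those of $Z_2$ at the indices $\alpha,\alpha'$. By (11), $CZ_1=\tau Z_2$. All entries of $Z_1$ and $Z_2$ have modulus at most $26$, and $Z_1$ is nonsingular. The two identity blocks show that $\|Z_1w\|^2+\|Z_2w\|^2\ge\|w\|^2$ for every vector $w$. Consequently, the $2N\times N$ matrix
$$
M=\begin{pmatrix}W^{-1}Z_1\\Z_2\end{pmatrix}
\qquad\text{satisfies}\qquad \sigma_N(M)\ge\frac1\omega,\quad\|M\|\le52N\omega. \tag{15}
$$

*A formula for $\sigma_k(A)$.* Write $M=QR$, where $Q$ has orthonormal columns and $R$ is square. Let $Q_1$ and $Q_2$ be the upper and lower $N\times N$ blocks of $Q$. Then $Q_1$ is nonsingular, $AQ_1=\tau Q_2$, and $Q_1^TQ_1+Q_2^TQ_2=I$. Hence $Q_1Q_1^T=(I+\tau^{-2}A^TA)^{-1}$, and
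$$
\gamma_1:=\sigma_{N+1-k}(Q_1)=\frac1{\sqrt{1+\rho^2}},\qquad
\gamma_2:=\sigma_k(Q_2)=\frac\rho{\sqrt{1+\rho^2}} .
$$
By (14),
$$
\sigma_k(A)=\tau\,\frac{\gamma_2}{\gamma_1},\qquad\min\{\gamma_1,\gamma_2\}\ge\frac1{83N^2\omega}. \tag{16}
$$
The algorithm forms $M$, applies the Householder method, computes $\gamma_1$ and $\gamma_2$ by a standard method, and evaluates the quotient in (16). This takes $\mathcal O(n^3)$ operations for each $k$.

*Rounding errors.* The entries of $Z_1$, $Z_2$ and $W^{-1}$ are known accurately. So the error in the computed product $W^{-1}Z_1$ is bounded entrywise by $\pi(n)u\,|W^{-1}|\,|Z_1|$, and $M$ is formed with an error of norm at most $\pi(n)\omega u$. By (QR) and (15), the computed factor $\widehat Q$ is within $\pi(n)u$ of a matrix $\widetilde Q$ with orthonormal columns such that
$$
M+\Xi=\widetilde Q\widetilde R,\qquad\|\Xi\|\le\pi(n)\omega u .
$$
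Put $Q'=Q+\Xi R^{-1}=(M+\Xi)R^{-1}$. By (15),
$$
\delta:=\|Q'-Q\|\le\pi(n)\omega^2u,
$$
and we may assume that $\delta<1$. The singular values of $Q'$ lie in $[1-\delta,1+\delta]$. Its orthonormal polar factor $V$ therefore satisfies $\|V-Q'\|\le\delta$, and so $\|V-Q\|\le2\delta$.

The columns of $V$ and those of $\widetilde Q$ are orthonormal bases of the range of $M+\Xi$. Thus $\widetilde Q=VO$ for an orthogonal matrix $O$. It follows that the singular values of the two blocks of $\widetilde Q$ differ from those of $Q_1$ and $Q_2$ by at most $2\delta$. Taking (SV) into account, $\gamma_1$ and $\gamma_2$ are computed with absolute error at most $\pi(n)\omega^2u$. By (16), their relative errors, and that of $\sigma_k(A)$, are at most $\pi(n)\omega^3u$. This proves i).

To prove ii), use only rule 4 from the proof of Lemma 9. This is Gaussian elimination with complete pivoting and accurate Schur complements, as in [6]. In $\mathcal O(n^3)$ operations it gives
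$$
C=\Pi_1L\Lambda U\Pi_2,
$$
with permutation matrices $\Pi_1,\Pi_2$, unit triangular matrices $L,U$ and a diagonal matrix $\Lambda$. The nontrivial entries of $L$, $\Lambda$ and $U$ are entries of the successive matrices $S$, or quotients of two of them, so they are known accurately. The entries of $L$ and $U$ have modulus at most $2$, which implies $\|L^{\pm1}\|,\|U^{\pm1}\|\le N3^n$.

Put $X=\Pi_1L$ and $Y^T=U\Pi_2W$. Then $A=X\Lambda Y^T$ and $\max\{\kappa(X),\kappa(Y)\}\le N^29^n\omega^2$. The computed $Y$ has an error of norm at most $\pi(n)\omega u$, and $\|Y\|\ge1/\omega$. Theorem 4, with $\varepsilon=\pi(n)\omega^2u$, gives ii). ∎

### 3.3. Singular values for all parameters

We can now prove the main result.

**Theorem 11.** *Assume the arithmetic model of Section 2, and let $x$ and $\lambda$ be arbitrary floating point numbers. Let $\Delta$ be a nonsingular diagonal matrix whose entries are known accurately, and let*
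$$
A=\Delta\,P_{n,\lambda}[x]\qquad\text{or}\qquad A=P_{n,\lambda}[x]\,\Delta .
$$
*Put $\omega=1$ if (1) holds, and let $\omega=\omega_n(x,\lambda)$ be given by (7) otherwise. Then $\omega\le4^n$, and all singular values of $A$ can be computed*

*i) in $\mathcal O(n^4)$ operations with relative error at most $\pi(n)\,\omega^3u$;*

*ii) in $\mathcal O(n^3)$ operations with relative error at most $c^nu$.*

*The polynomial $\pi$ and the constant $c$ do not depend on $x$, $\lambda$, $\Delta$ or $u$. In particular, both algorithms have HRA.*

**Proof.** Condition (1) is decided exactly from the signs of the numbers $x+k\lambda$, $|k|\le n-1$.

Suppose first that (1) holds. Changing the signs of rows and columns preserves singular values, so we may assume that $P_{n,\lambda}[x]$ is TP and that $\Delta$ has a positive diagonal. The bidiagonal decomposition of $P_{n,\lambda}[x]\Delta$ has the multipliers $m_{ij}$ of Theorem 2 and the diagonal factor $\Delta$. That of
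$$
\Delta P_{n,\lambda}[x]=\bigl(\Delta P_{n,\lambda}[x]\Delta^{-1}\bigr)\Delta
$$
has the same diagonal factor and the multipliers $m_{ij}\Delta_{ii}/\Delta_{i-1,i-1}$. All these numbers are known accurately, so Theorem 3 gives both assertions.

Suppose now that (1) fails. Then $\lambda\ne0$, $\nu=x/\lambda\notin\mathbb Z$ and $|\nu|<n-1$. In particular, $\omega\le\binom{2n}{n}\le4^n$. By Theorem 6,
$$
\Delta P_{n,\lambda}[x]=(\Delta C)\,W,
$$
and $\Delta C$ is again an interpolation matrix. Remark 7 and Theorem 6 ii) verify the hypotheses of Theorem 10. This proves i) and ii) for a row scaling, after absorbing $\omega^4\le256^n$ into $c^n$.

For a column scaling, (3) gives
$$
\bigl(P_{n,\lambda}[x]\Delta\bigr)^{-1}=\Delta^{-1}P_{n,\lambda}[-x].
$$
Neither (1) nor (7) changes when $x$ is replaced by $-x$. Hence the previous case applies to this inverse, and it remains to take the reciprocals of its singular values. ∎

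The following corollary gives two situations in which the error constant is polynomial.

**Corollary 12.** *Under the hypotheses of Theorem 11, let $\lambda\ne0$. The relative error of the algorithm in part i) is at most*

*i) $\pi(n)\exp\bigl(3(1+2\sqrt{|x|})/|\lambda|\bigr)\,u$, which is polynomial in $n$ for every fixed pair $(x,\lambda)$;*

*ii) $\pi(n)(n+1)^{3m}u$ whenever $|x|\le m|\lambda|$ for a positive integer $m$, whatever the size of $\lambda$.*

**Proof.** Use (7) and, for ii), the inequality
$$
\binom{n+|\nu|}{n}\le\binom{n+m}{n}=\prod_{j=1}^m\Bigl(1+\frac nj\Bigr)\le(n+1)^m .
$$
If (1) holds, then $\omega=1$ and both bounds are immediate. ∎

The most general triangular family considered in [5] is also covered.

**Corollary 13.** *The conclusions of Theorem 11 and Corollary 12 hold for every nonsingular matrix $P_{n,\lambda}[x,y,\mathbf a]$ with floating point parameters. The constants do not depend on $y$ or $\mathbf a$.*

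**Proof.** By Definition 1, this matrix is $P_{n,\lambda}[x]\Delta$ with $\Delta_{jj}=a_j\,y^{j|\lambda}$. Each factor $y+k\lambda$ is obtained with one rounding, so the entries of $\Delta$ are known accurately. ∎

## 4. Examples

The examples below are exact calculations. No floating point experiments are reported.

### 4.1. The matrices $P_{n,1}[3/2]$

These are the matrices tested in Section 4.2 of [5]. They fail (1) for every $n\ge3$. Here $s=1$, and the nodes $z_l$ are $0,-\frac12,\frac12,\dots,n-\frac32$. For $n=2$, Theorem 6 reads
$$
\begin{pmatrix}1&0&0\\ \frac32&1&0\\ \frac{15}4&3&1\end{pmatrix}
=\begin{pmatrix}1&0&0\\ \frac32&1&-\frac34\\ \frac{15}4&3&-\frac54\end{pmatrix}
\begin{pmatrix}1&0&0\\0&1&\frac34\\0&0&1\end{pmatrix}.
$$

For general $n$, the nonzero entries of $B$ are $\frac12,\dots,\frac1n$, so $\|B^k\|\le1/(k+1)!$. Also $|b_k(\pm\frac32)|\le b_k(2)=k+1$. Hence (6) gives
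$$
\bigl\|\,|W^{\pm1}|\,\bigr\|\le e\qquad\text{for every } n .
$$
By Theorem 10 i), all singular values can be computed with relative error at most $\pi(n)u$. In contrast, $\kappa(P_{n,1}[3/2])\ge n!$, because the $(n,0)$ entry is at least $n!$ and the inverse has unit diagonal. This guarantee concerns the algorithm of Theorem 10, not the routines tested in [5].

### 4.2. Sensitivity of the bidiagonal decomposition

Outside (1), the bidiagonal decomposition need not determine the singular values to high relative accuracy. For $n=2$ it is
$$
P_{2,\lambda}[x]=\begin{pmatrix}1&0&0\\0&1&0\\0&x+\lambda&1\end{pmatrix}
\begin{pmatrix}1&0&0\\x&1&0\\0&x-\lambda&1\end{pmatrix}
=\begin{pmatrix}1&0&0\\x&1&0\\x(x+\lambda)&2x&1\end{pmatrix}.
$$
Take $\lambda\ge2$ and $x=1/\lambda$. The Frobenius norm shows that $\sigma_1<3$. If the multiplier $x-\lambda$ is multiplied by $1+\varepsilon$, the entry $2x$ becomes $2x+\varepsilon(x-\lambda)$. For any fixed $\varepsilon\ne0$, the largest singular value of the perturbed product tends to infinity with $\lambda$.

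Thus Theorem 3 does not extend to these decompositions, even for order $3$. Theorem 11 applies to the same matrices with $\omega\le\binom{9/4}{2}<2$.

## 5. Conclusions

Total positivity is not needed to compute the singular values of generalized triangular Pascal matrices with HRA. With a fused multiply-add, $\mathcal O(n^3)$ operations suffice for all $x$ and $\lambda$ and for every nonsingular one-sided diagonal scaling. With $\mathcal O(n^4)$ operations, the error constant is polynomial in $n$ for fixed parameters, and also for bounded $x/\lambda$.

We have not obtained a single polynomial bound valid for all parameters. Our bound is exponential when $|x/\lambda|$ and $1/|\lambda|$ are both of order $n$ and (1) fails. Nor have we proved a polynomial constant for the $\mathcal O(n^3)$ algorithm outside (1). The componentwise accurate solution of linear systems outside (1), and the lattice path matrices of [5] that are not TP, are not treated here.
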